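# Convex Lipschitz Extensions With Polynomially Many Oracle Calls: Algorithm and Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex $L$-Lipschitz function $f$ on a convex set $\mathcal C\subseteq\mathbb R^n$ extends to the whole space through its Pasch-Hausdorff envelope. Outside $\mathcal C$, evaluating this envelope is an optimization problem, and solving it inexactly need not preserve convexity. We ask how many oracle calls to $f$ an *exactly* convex extension requires, and show that the answer is polynomial in $n$. For every norm and every compact $\mathcal C$, we construct a random function that, with high probability, extends $f$ and is convex and $(1+\varepsilon)L$-Lipschitz on all of $\mathbb R^n$. Each evaluation uses a number of values of $f$ that is polynomial in $n$, $1/\varepsilon$ and the logarithm of the relative distance to $\mathcal C$. The main tool is a choice of averaging weights under which a finite run of gradient descent is exactly convex in the parameter of the problem being solved. Conversely, on the Euclidean cube, any constant loss in the Lipschitz constant requires $\Omega(\sqrt n)$ calls, even with subgradients and randomization.

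## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a normed space $(\mathbb R^n,\|\cdot\|)$, and let $f:\mathcal C\to\mathbb R$ be convex and $L$-Lipschitz. Zhao [1, Section 6] meets this situation when applying dual averaging to $\min_x f(\mathsf Ax)+h(x)$, where $f$ only matters on $\mathsf A(\operatorname{dom}h)$. There $f$ is replaced with its Pasch-Hausdorff (PH) envelope
$$F_L(z):=\inf_{c\in\mathcal C}\ f(c)+L\|z-c\|,\tag{1.1}$$
which is convex and $L$-Lipschitz on $\mathbb R^n$ and equals $f$ on $\mathcal C$.

At points of $\mathcal C$, subgradients of $F_L$ can be obtained from local information about $f$, and this suffices for the feasible methods of [1]. At any other point, one has to solve (1.1). A method that leaves $\mathcal C$ must stop this inner computation after finitely many calls to $f$, and the resulting function of $z$ need not be convex.

The known alternative is the gauge extension [3, 4, 5]. It is exactly convex and costs one call, but its Lipschitz constant depends on how well-rounded $\mathcal C$ is. Even after rounding, the bound in [5] loses a factor of order $n$. We therefore ask:

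> *How many calls to $f$ does it take to evaluate an exactly convex extension whose Lipschitz constant is almost $L$?*

For a concrete picture, take $\mathcal C=[0,1]^n$ with the Euclidean norm, and consider points at distance between $1/(2n)$ and $1$ from $\mathcal C$.

| Requirement on the extension | Calls per point | Source |
|---|---|---|
| $L$-Lipschitz, possibly nonconvex | $1$ | compose $f$ with the projection |
| convex and $5n^{1/4}L$-Lipschitz | $2$ | Proposition 5.1 |
| convex and $KL$-Lipschitz | at least $\Omega(\sqrt n/K^2)-O(\ln n)$ | Theorem 2.2 |
| convex and $(1+\varepsilon)L$-Lipschitz | at most $(n/\varepsilon)^{O(1)}$ | Theorem 2.1 |

### 1.1 Main Contributions

1. We show that polynomially many function values suffice for a convex $(1+\varepsilon)L$-Lipschitz extension, for every norm and every compact convex set (Theorem 2.1). The bound does not depend on how well-rounded the set is.

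2. We show that partial minimization of a convex function can be approximated, with polynomially many evaluations, by a function that is exactly convex (Theorem 3.1). This result is independent of the extension problem.

3. We show that polynomial dependence on $n$ is necessary, already for the Euclidean cube and even for adaptive, randomized, first-order schemes (Theorem 2.2). For this set, it is necessary at every loss factor $n^{\alpha}$ with $\alpha<1/4$, while two calls achieve the factor $5n^{1/4}$.

### 1.2 Notations

We write $\|\cdot\|_*$ for the dual norm and $d(z):=\min_{c\in\mathcal C}\|z-c\|$. By John's theorem, we may choose coordinates in which the Euclidean norm $|\cdot|$ satisfies
$$\|x\|\le|x|\le\sqrt n\,\|x\|,$$
and then $|g|\le\|g\|_*$. We let $\mathcal B_r:=\{x:|x|\le r\}$, and denote the coordinate vectors by $e_i$ and the Euclidean projection onto $\mathcal C$ by $\Pi$. For matrices, $|\cdot|$ is the spectral norm.

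We use two rescalings freely. Multiplying $f$ by a constant changes $L$. Replacing $(\mathcal C,f)$ with $(\lambda\mathcal C,\lambda f(\cdot/\lambda))$ changes the unit of length and preserves $L$.

## 2 Oracle Model and Main Results

An *oracle* for $f$ assigns to each $c\in\mathcal C$ the value $f(c)$ and a vector $g(c)$ such that
$$\|g(c)\|_*\le L\qquad\text{and}\qquad f(c')\ge f(c)+\langle g(c),c'-c\rangle\quad\forall\,c'\in\mathcal C.\tag{2.1}$$
Any subgradient of $F_L$ at $c$ is such a vector (see also [1, Proposition 6.2]).

**Definition 2.1 (Extension scheme).** A *scheme* knows $\mathcal C$, the norm and $L$. Given $z\in\mathbb R^n$ and a random seed, it makes finitely many adaptive oracle calls and outputs a number $F(z)$. The seed is drawn once and shared by all $z$, and nothing else is kept between evaluations.

The scheme has *distortion* $K\ge1$ and *failure probability* $\delta$ if the following holds for every $f$ and every oracle for $f$. With probability at least $1-\delta$, the function $F$ is convex and $KL$-Lipschitz on $\mathbb R^n$ and equals $f$ on $\mathcal C$.

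A single event covers all points, so the guarantee applies to points chosen adaptively by any algorithm. We count only oracle calls, and computations that involve $\mathcal C$ alone are free.

**Theorem 2.1.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal C$ be compact and convex with diameter $\Delta>0$, and let $\varepsilon,\delta\in(0,1)$. Then there is a scheme with distortion $1+\varepsilon$ and failure probability $\delta$ that uses only values of $f$. It makes one call if $z\in\mathcal C$, and at most*
$$\left(\frac n\varepsilon\Big(2+\Big|\ln\frac{d(z)}{\Delta}\Big|\Big)\right)^{c_0}\ln\frac2\delta$$
*calls otherwise. On the same event of probability at least $1-\delta$, the vectors $g(c)$ returned by these calls yield a subgradient of $F$ at $z$.*

**Theorem 2.2.** *Let $n\ge2$ and $\mathcal C=[0,1]^n$, with the Euclidean norm. Suppose that a scheme has distortion $K$ and failure probability at most $1/n$, and makes at most $q$ calls whenever $1/(2n)\le d(z)\le1$. Then*
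$$4q+\lceil8\ln n\rceil\ \ge\ \frac{\lfloor\sqrt{n/2}\rfloor}{576K^2}.$$

**Remark 2.1 (The cost comes from exact convexity).** In the Euclidean norm, the projected subgradient method approximates $F_{(1+\varepsilon)L}(z)$ within $\varepsilon L\,d(z)$ using $O(\varepsilon^{-4})$ calls, by (4.2) below. This number does not depend on $n$. Theorem 2.2 shows that no dimension-free bound is possible once the answers must form a convex extension.

## 3 Approximate Partial Minimization That Preserves Convexity

In this section we prove the following result.

**Theorem 3.1.** *Let $\kappa,R\ge1$ and $\eta,\delta\in(0,1)$. Let $\mathcal Z\subseteq\mathbb R^n$ be convex and contained in a Euclidean ball of radius $R$. Let $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be convex, and $\kappa$-Lipschitz on $\mathcal Z\times\mathcal B_7$ in the Euclidean norm. Suppose that for each $z\in\mathcal Z$, the minimum in*
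$$V(z):=\min_x\ \Phi(z,x)+\tfrac12|x|^2$$
*is attained in $\mathcal B_1$. Then there is a random function $G$ such that, with probability at least $1-\delta$,*
$$G\text{ is convex on }\mathcal Z\qquad\text{and}\qquad|G-V|\le\eta\text{ on }\mathcal Z.$$
*Given the seed, each value of $G$ is computed from $(2n\kappa/\eta)^{O(1)}\ln(2R/\delta)$ values of $\Phi$.*

### 3.1 Introduction to Algorithm 1

Let $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be convex. For an integer $\beta\ge4$, set
$$\tau:=\frac1{8n^2\beta^3},\qquad T:=96n^3\beta^5,\qquad\omega_t:=\exp\Big(\frac t{4\beta}+\frac{2n\beta}{\tau}e^{-t/\beta}\Big).\tag{3.1}$$

> **Algorithm 1: Finite-Difference Descent With Convex Output**
>
> **Input:** $z\in\mathbb R^n$. Set $x^0:=0$.
>
> **At iteration $t=0,\dots,T$:**
> 1. Evaluate $v^\pm_{t,i}:=\phi(z,x^t\pm\tau e_i)$ for $i=1,\dots,n$.
> 2. Set $\mu_t:=\frac1{2n}\sum_i(v^+_{t,i}+v^-_{t,i})$ and $D^t:=\frac1{2\tau}\sum_i(v^+_{t,i}-v^-_{t,i})e_i$.
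> 3. Set $x^{t+1}:=x^t-D^t/\beta$.
>
> **Output:** $G(z):=\sum_{t=0}^T\omega_t\mu_t\big/\sum_{t=0}^T\omega_t$.

Each value $v^\pm_{t,i}$ affects the output directly through $\mu_t$, and indirectly by moving all later iterates. The indirect effect can have either sign. The weights $\omega_t$, which first fall steeply and then rise slowly, are chosen so that the direct effect dominates. This will make $G$ convex under the following condition.

**Definition 3.1.** A point $z$ is *regular* if there is a $C^2$ function $\psi$ on $\mathcal B_6$ such that:

- $I\preceq\nabla^2\psi\preceq\beta I$, and $\nabla^2\psi$ is $\beta^2$-Lipschitz;
- $\nabla\psi(\bar x)=0$ for some $\bar x\in\mathcal B_2$;
- $|\phi(z,\cdot)-\psi|\le\tau^4$ on $\mathcal B_6$.

The function $\phi$ itself may be nonsmooth, and the algorithm has no access to $\psi$.

### 3.2 Analysis of Algorithm 1

Fix a regular $z$. Choose any $(b^\pm_{t,i},g^\pm_{t,i})\in\partial\phi(z,x^t\pm\tau e_i)$. Let $\bar g^t:=\frac1{2n}\sum_i(g^+_{t,i}+g^-_{t,i})$, and let $S_t$ be the matrix whose $i$-th row is $(g^+_{t,i}-g^-_{t,i})/(2\tau)$.

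**Lemma 3.1.** *For $0\le t\le T$, we have*
$$|I-S_t/\beta|\le1-\frac1{2\beta},\qquad|\bar g^t|\le2\beta e^{-t/\beta}+2\sqrt n\beta^3\tau^2,\tag{3.2}$$
$$|\mu_t-\psi(\bar x)|\le4\beta e^{-t/\beta}+2\beta\tau^2.\tag{3.3}$$

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *If $z$ is regular, then $|G(z)-\psi(\bar x)|\le1/\beta$. Moreover, the chosen subgradients determine a vector $\xi$ such that*
$$G(\tilde z)\ge G(z)+\langle\xi,\tilde z-z\rangle\qquad\forall\,\tilde z\in\mathbb R^n.\tag{3.4}$$

*Proof.* Mark the quantities in the run at $\tilde z$ with a tilde, and let $y^t:=\tilde x^t-x^t$. By the joint convexity of $\phi$,
$$s^\pm_{t,i}:=\tilde v^\pm_{t,i}-v^\pm_{t,i}-\langle g^\pm_{t,i},y^t\rangle\ \ge\ \langle b^\pm_{t,i},\tilde z-z\rangle.\tag{3.5}$$
Steps 2 and 3 are linear in the values, so we have the exact identities
$$\tilde\mu_t-\mu_t=\langle\bar g^t,y^t\rangle+\frac1{2n}\sum_i(s^+_{t,i}+s^-_{t,i}),$$
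$$y^{t+1}=(I-S_t/\beta)y^t-\frac1{2\tau\beta}\sum_i(s^+_{t,i}-s^-_{t,i})e_i.$$
Set $\lambda^{T+1}:=0$, and for $t=T,\dots,0$ define
$$\lambda^t:=\omega_t\bar g^t+(I-S_t/\beta)^\top\lambda^{t+1},\qquad p^\pm_{t,i}:=\frac{\omega_t}{2n}\mp\frac{\lambda^{t+1}_i}{2\tau\beta}.$$
These quantities do not depend on $\tilde z$. The two identities give
$$\omega_t(\tilde\mu_t-\mu_t)+\langle\lambda^{t+1},y^{t+1}\rangle-\langle\lambda^t,y^t\rangle=\sum_{i,\pm}p^\pm_{t,i}s^\pm_{t,i}.$$
Summing over $t$ and using $y^0=0$, we obtain
$$\Big(\sum_t\omega_t\Big)\big(G(\tilde z)-G(z)\big)=\sum_{t,i,\pm}p^\pm_{t,i}s^\pm_{t,i}.\tag{3.6}$$

We claim that every $p^\pm_{t,i}$ is nonnegative. With $a:=\tau\beta/n$, it suffices to show that $|\lambda^{t+1}|\le a\omega_t$ for $0\le t\le T$. This is clear for $t=T$. If it holds for some $t\ge1$, then (3.1) and (3.2) give
$$\frac{|\lambda^t|}{a\omega_t}\le\frac{|\bar g^t|}a+1-\frac1{2\beta}\le1-\frac1{4\beta}+\frac{2n}\tau e^{-t/\beta}.$$
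On the other hand, since $\beta(e^{1/\beta}-1)\ge1$,
$$\frac{\omega_{t-1}}{\omega_t}=\exp\Big(-\frac1{4\beta}+\frac{2n\beta}\tau e^{-t/\beta}(e^{1/\beta}-1)\Big)\ge1-\frac1{4\beta}+\frac{2n}\tau e^{-t/\beta}.$$
Hence $|\lambda^t|\le a\omega_{t-1}$, which proves the claim. Now (3.5) and (3.6) yield (3.4) with
$$\xi:=\sum_{t,i,\pm}p^\pm_{t,i}b^\pm_{t,i}\Big/\sum_t\omega_t.$$

For the accuracy, note that $\omega_T\ge e^{T/(4\beta)}=e^{3n\beta/\tau}$, while
$$\sum_t\omega_te^{-t/\beta}\le e^{2n\beta/\tau}\sum_{t\ge0}e^{-3t/(4\beta)}\le2\beta e^{2n\beta/\tau}.$$
The weighted average of $e^{-t/\beta}$ is therefore at most $2\beta e^{-n\beta/\tau}\le2\tau$. By (3.3), we get $|G(z)-\psi(\bar x)|\le10\beta\tau\le1/\beta$. ∎

### 3.3 Proof of Theorem 3.1

We use sampling to make all points of $\mathcal Z$ regular at once. Set $\sigma:=\eta/(4\kappa)$ and $\beta:=\lceil5n\kappa^2/\eta\rceil$. Let $\zeta$ be the sum of two independent uniform points of $\mathcal B_1$, and let the seed consist of independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$. Define
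$$\phi(z,x):=\frac1M\sum_{l=1}^M\Phi(z,x+\sigma\zeta_l)+\frac12|x|^2,\qquad\psi_z(x):=\mathbb E\,\Phi(z,x+\sigma\zeta)+\frac12|x|^2,$$
and let $G$ be the output of Algorithm 1 for this $\phi$.

*Smoothness.* Averaging a map bounded by $B$ over balls of radius $\sigma$ gives an $(nB/\sigma)$-Lipschitz map, since $n/\sigma$ is the ratio of surface area to volume. For $z\in\mathcal Z$, apply this first to $\nabla_x\Phi(z,\cdot)$ and then to the derivative of its average, both of which exist almost everywhere. It follows that on $\mathcal B_6$,
$$I\preceq\nabla^2\psi_z\preceq(1+n\kappa/\sigma)I\preceq\beta I,$$
and $\nabla^2\psi_z$ is Lipschitz with constant $n^2\kappa/\sigma^2\le\beta^2$.

*The minimizer.* Let $\Psi:=\Phi(z,\cdot)+\frac12|\cdot|^2$, with minimizer $x^*\in\mathcal B_1$, and let $\bar x$ minimize $\psi_z$. Jensen's inequality gives $\Psi\le\psi_z$, so
$$V(z)+\tfrac12|\bar x-x^*|^2\le\Psi(\bar x)\le\psi_z(\bar x)\le\psi_z(x^*)\le V(z)+\eta/2.\tag{3.7}$$
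In particular, $\bar x\in\mathcal B_2$.

*Uniform approximation.* The function $\phi(z,x)-\psi_z(x)$ is $2\kappa$-Lipschitz on $\mathcal Z\times\mathcal B_6$. This set has a $\tau^4/(4\kappa)$-net of size
$$N\le\big(1+8\kappa(R+6)/\tau^4\big)^{2n}.$$
At each net point, the samples lie in an interval of length $4\kappa\sigma\le1$. By Hoeffding's inequality [13], the error there exceeds $\tau^4/2$ with probability at most $2e^{-M\tau^8/2}$.

Take $M:=\lceil2\tau^{-8}\ln(2N/\delta)\rceil$. Then with probability at least $1-\delta$, every $z\in\mathcal Z$ is regular. On this event, (3.4) shows that $G$ is convex on $\mathcal Z$. Lemma 3.2 and (3.7) give $|G-V|\le1/\beta+\eta/2\le\eta$ there. Each run uses $2n(T+1)M$ values of $\Phi$. ∎

## 4 Construction of the Extension

In this section $L=1$. We construct a scheme with distortion $1+3\varepsilon$, which gives Theorem 2.1 after replacing $\varepsilon$ with $\varepsilon/3$.

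### 4.1 Replacing the Constraint With a Penalty

Theorem 3.1 needs a convex function that can be evaluated outside $\mathcal C$. The penalized function $f\circ\Pi+Q/\nu$, where $Q(x):=\frac12|x-\Pi x|^2$, need not be convex. A smoothed version of it is.

**Lemma 4.1.** *For every $\nu>0$, there is a convex function $H:\mathbb R^n\to\mathbb R$, each value of which takes one oracle call, such that*
$$|H-(f\circ\Pi+Q/\nu)|\le2n^2\nu.\tag{4.1}$$
*On the set $\{x:|x-\Pi x|\le8\}$, it is $(1+n+8/\nu)$-Lipschitz in the Euclidean norm.*

*Proof.* Let $w$ have density proportional to $e^{-|w|}$, so that $\mathbb E|w|=n$ and $\mathbb E|w|^2=n(n+1)$. Define
$$Q_\nu(x):=\mathbb E\,Q(x+\nu w),\qquad\Pi_\nu(x):=\mathbb E\,\Pi(x+\nu w)\in\mathcal C,\qquad H:=f\circ\Pi_\nu+Q_\nu/\nu.$$
Since $\nabla Q(x)=x-\Pi x$, integration by parts gives
$$x-\Pi_\nu(x)=\nabla Q_\nu(x)=\nu^{-1}\,\mathbb E\big[Q(x+\nu w)\,w/|w|\big].$$
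Hence for $|g|\le1$, the function
$$H_g(x):=\langle g,\Pi_\nu(x)\rangle+\frac{Q_\nu(x)}\nu=\langle g,x\rangle+\frac1\nu\,\mathbb E\Big[\Big(1-\frac{\langle g,w\rangle}{|w|}\Big)Q(x+\nu w)\Big]$$
is convex. By (2.1),
$$H=\max_{c\in\mathcal C}\big\{f(c)-\langle g(c),c\rangle+H_{g(c)}\big\}.$$
So $H$ is convex, and $\nabla H_g(x)\in\partial H(x)$ for $g=g(\Pi_\nu(x))$.

Both $\Pi$ and $\nabla Q$ are nonexpansive. Thus $|\Pi_\nu-\Pi|\le n\nu$ and $0\le Q_\nu-Q\le n^2\nu^2$, which proves (4.1). The Lipschitz bound holds because $\Pi_\nu$ is nonexpansive and $|\nabla Q_\nu(x)|\le|x-\Pi x|+n\nu$. ∎

### 4.2 Approximation at a Single Scale

We approximate the envelope $F_{1+\varepsilon}$, whose minimizers stay close to $z$. Indeed, let $c$ attain $F_{1+\varepsilon}(z)$ and let $c'$ attain $d(z)$. Then
$$f(c')-d(z)+\varepsilon\|z-c\|\le f(c)+(1+\varepsilon)\|z-c\|\le f(c')+(1+\varepsilon)d(z),$$
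and so
$$\|z-c\|\le3d(z)/\varepsilon.\tag{4.2}$$

**Lemma 4.2.** *Let $s>0$, $\gamma,\delta\in(0,1)$ and $\mathcal Z:=\{z:d(z)\le s\}$. There is a random function $G$ that, with probability at least $1-\delta$, is convex on $\mathcal Z$ and satisfies $|G-F_{1+\varepsilon}|\le\gamma s$ there. Each value of $G$ takes $(2n/(\gamma\varepsilon))^{O(1)}\ln((2+\Delta/s)/\delta)$ calls.*

*Proof.* Change the unit of length so that $s=\gamma\varepsilon^2/(18n)$. Take $H$ from Lemma 4.1 with $\nu:=\gamma s/(8n^2)$, and let
$$\Phi(z,x):=H(z+x)+(1+\varepsilon)\|x\|.$$
This function is convex, and it is $(20/\nu)$-Lipschitz on $\mathcal Z\times\mathcal B_7$. The set $\mathcal Z$ lies in a Euclidean ball of radius $\sqrt n(\Delta+s)\le1+\Delta/s$.

Let $z\in\mathcal Z$. For any $x$, put $r:=|z+x-\Pi(z+x)|$. By (4.1) and the triangle inequality,
$$\Phi(z,x)\ge F_{1+\varepsilon}(z)-2r+\frac{r^2}{2\nu}-2n^2\nu\ge F_{1+\varepsilon}(z)-\frac{\gamma s}2.$$
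Taking $x=c-z$ with $c$ as in (4.2) gives
$$V(z)\le F_{1+\varepsilon}(z)+2n^2\nu+\frac{9ns^2}{2\varepsilon^2}=F_{1+\varepsilon}(z)+\frac{\gamma s}2.$$
Therefore $|V-F_{1+\varepsilon}|\le\gamma s/2$, and the minimizer $x^*$ satisfies $\frac12|x^*|^2\le\gamma s\le\frac12$. Now apply Theorem 3.1 with $\eta=\gamma s/2$. ∎

### 4.3 Gluing the Scales: Proof of Theorem 2.1

For $j\in\mathbb Z$, define
$$s_j:=2^j\Delta,\qquad a_j:=\frac{\varepsilon}{3(1+|j|)^2},\qquad\chi_j(t):=\sum_{i\le j}a_i(t-s_i).$$
We have $\sum_ja_j\le\varepsilon$ and $a_{j-1}\le4a_j$. Each $\chi_j$ is affine and increasing. On $[s_j,s_{j+1}]$ it agrees with the convex function $\chi(t):=\sum_ia_i(t-s_i)_+$, and $0\le\chi(t)\le\varepsilon t$ for $t\ge0$.

Apply Lemma 4.2 with $s=4s_j$, $\gamma=a_j/64$ and failure probability $\delta a_j/\varepsilon$, and add the constant $\gamma s$. This gives functions $G_j$ such that, with probability at least $1-\delta$, for all $j$,
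$$G_j\text{ is convex and}\quad0\le G_j-F_{1+\varepsilon}\le a_js_j/8\quad\text{on }\{d\le4s_j\}.\tag{4.3}$$
We work on this event. Let $E_j:=G_j+\chi_j\circ d$, which is convex on $\{d\le4s_j\}$, and define
$$F(z):=\begin{cases}f(z),&z\in\mathcal C,\\ \max\{E_{j-1}(z),E_j(z)\},&\frac34s_j\le d(z)<\frac32s_j.\end{cases}$$
Only two scales are evaluated at any $z\notin\mathcal C$, and $|j|\le1+|\log_2(d(z)/\Delta)|$. This gives the stated number of calls. From (4.3) we also get
$$F_{1+\varepsilon}\le F\le F_{1+\varepsilon}+2\varepsilon d\qquad\text{on }\mathbb R^n.\tag{4.4}$$

*Convexity.* On $\{d\le2s_j\}$, (4.3) implies
$$a_j\big(d-\tfrac54s_j\big)\le E_j-E_{j-1}\le a_j\big(d-\tfrac78s_j\big).$$
Using this for $j$ and $j+1$, we see that $F=E_j$ whenever $\frac54s_j<d<\frac74s_j$. These open sets cover the interfaces in the definition of $F$, so $F$ is convex near every point outside $\mathcal C$. At a point of $\mathcal C$, (4.4) shows that $F$ is continuous and is supported by any affine function that supports $F_{1+\varepsilon}$ there.

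Thus $F$ is continuous and has a local affine support at every point, which implies convexity. To see this, suppose that $F$ exceeds its chord somewhere on a segment, and take the first maximizer of the difference. The local support of the difference at that point must be constant. Slightly earlier points are then maximizers too, a contradiction.

*Lipschitz constant.* Fix $c\in\mathcal C$. By (4.4), $F(z)\le f(c)+(1+3\varepsilon)\|z-c\|$ for all $z$. Hence every subgradient of $F$ has dual norm at most $1+3\varepsilon$.

*Subgradients.* If $z\in\mathcal C$, then $g(z)\in\partial F_{1+\varepsilon}(z)\subseteq\partial F(z)$. Otherwise, the proof of Lemma 4.1 provides the subgradients needed in Lemma 3.2, and (3.4) then gives a subgradient of an active $E_i$. It supports $F$ near $z$, and hence globally. ∎

## 5 A Lower Bound on the Cube

In this section $\|\cdot\|=|\cdot|$. If $f$ decreases along a long segment in $\mathcal C$, then a convex Lipschitz extension must increase in the opposite direction at nearby points. We accumulate many such increases while moving away from $\mathcal C$ in orthogonal directions. After each step we switch to a new function, which the scheme cannot distinguish from the previous one at the current point.

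### 5.1 A Hidden Descent Direction

For $u\in\mathbb R^k$ with mean $\bar u$, and for $J\subseteq\{1,\dots,k\}$ of size $m\ge1$, define the convex function
$$N_J(u):=2\bar u-\min_{i\in J}u_i.$$
Writing $\mathbf 1_J$ for the indicator vector of $J$, we have
$$N_J(u)\le2\bar u\ \text{ on }\mathbb R^k_+,\qquad N_J(u+\lambda\mathbf 1_J)=N_J(u)-\lambda(1-2m/k).\tag{5.1}$$

**Lemma 5.1.** *Let $J$ be a uniformly random subset of size $m\ge4q$. Suppose that an algorithm adaptively submits at most $q$ vectors $u\in\mathbb R^k_+$, and each time learns the smallest index in $J$ that attains $\min_{i\in J}u_i$. Then the probability that some submitted $u$ has $N_J(u)<0$ is at most $e^{-m/8}$.*

*Proof.* See Appendix B. ∎

### 5.2 Proof of Theorem 2.2

Let $k:=\lfloor\sqrt{n/2}\rfloor$ and $m:=4q+\lceil8\ln n\rceil$. We must show that $m\ge k/(576K^2)$, so we may assume $m\le k/4$. In particular, $k\ge4$.

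Rescale so that $\mathcal C=[0,4k^2]^n$ and $L=3$. Split $2k^2$ of the coordinates into blocks $u^1,\dots,u^k,v^1,\dots,v^k\in\mathbb R^k$. Our functions ignore the remaining coordinates, and our points are zero there.

*The functions.* Draw independent uniform subsets $I_1,J_1,\dots,I_k,J_k$ of size $m$. For $1\le t\le k$, define
$$\ell_t:=\sum_{j<t}2\bar u^j+N_{I_t}(u^t)+\frac1k\sum_{j\le t}N_{J_j}(v^j),\qquad f_t:=\max_{t\le s\le k}\ell_s.$$
The gradient of each affine piece of $N_J$ has norm $1$. So the gradients of the pieces of $\ell_t$ have squared norm at most $4+1+1$, and $f_t$ is $3$-Lipschitz. The oracle for $f_t$ selects the largest maximizing $s$ and the smallest index in each minimum, and returns the gradient of that piece.

*The points.* Let $z_t$ have the blocks
$$u^j=\begin{cases}-\mathbf 1_{I_j},&j<t,\\0,&j\ge t,\end{cases}\qquad v^j=\begin{cases}0,&j\le t,\\2k\mathbf 1_{J_j},&j>t.\end{cases}$$
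Its projection $c_t$ onto $\mathcal C$ is obtained by setting all $u^j$ to zero. We have $f_t(c_t)=0$ and $|z_t-c_t|=\sqrt{m(t-1)}$. For $t\ge2$, this distance divided by $4k^2$ lies in $[1/(2n),1]$, so the scheme makes at most $q$ calls at $z_t$.

*Consecutive functions are indistinguishable.* Let $F^t$ be the output of the scheme for $f_t$, with one seed shared by all $t$. Fix $t<k$. By (5.1), on $\mathcal C$ we have
$$\ell_{t+1}-\ell_t\ge N_{I_{t+1}}(u^{t+1})+\frac1kN_{J_{t+1}}(v^{t+1}).\tag{5.2}$$
Consider the run at $z_{t+1}$ with the oracle for $f_{t+1}$. The point $z_{t+1}$ depends on neither $I_{t+1}$ nor $J_{t+1}$. Conditional on the seed and on all the other sets, the answers depend on either one of these sets only through the index described in Lemma 5.1.

Hence with probability at least $1-2e^{-m/8}\ge1-2/n$, the right side of (5.2) is nonnegative at every query. The oracles for $f_t$ and $f_{t+1}$ then give the same answers, so
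$$F^t(z_{t+1})=F^{t+1}(z_{t+1}).\tag{5.3}$$
Since $3k/n<1$, there is an outcome in which (5.3) holds for all $t<k$ and every $F^t$ is a convex $3K$-Lipschitz extension of $f_t$. Fix such an outcome.

*Each step increases the extension.* Let $r_t:=z_t-z_{t+1}$. Its only nonzero blocks are $u^t=\mathbf 1_{I_t}$ and $v^{t+1}=2k\mathbf 1_{J_{t+1}}$. By (5.1), the slope of $\ell_t$ along $r_t$ is $2m/k-1$, and that of $\ell_s$ for $s>t$ is $6m/k-2$. Both are at most $-1/2$. Since $c_t+kr_t\in\mathcal C$, we get $f_t(c_t+kr_t)\le-k/2$.

Put $A:=3K\sqrt{mk}$. The Lipschitz property gives
$$|F^t(z_t)|\le A,\qquad F^t(z_t+kr_t)\le A-k/2.$$
By convexity along the direction $r_t$,
$$F^t(z_{t+1})-F^t(z_t)\ge\frac{F^t(z_t)-F^t(z_t+kr_t)}k\ge\frac12-\frac{2A}k.$$
Sum over $t<k$, using (5.3) and $F^1(z_1)=0$. This yields
$$A\ge F^k(z_k)\ge\frac{k-1}2-2A.$$
Thus $3K\sqrt{mk}\ge(k-1)/6\ge k/8$, that is, $m\ge k/(576K^2)$. ∎

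### 5.3 The Exponent 1/4 Cannot Be Improved

Theorem 2.2 forces polynomially many calls whenever $K\le n^{\alpha}$ with $\alpha<1/4$. This range of exponents is the largest possible.

**Proposition 5.1.** *The Euclidean cube has a deterministic scheme with distortion $5n^{1/4}$ that makes two calls per point.*

*Proof.* Take $\mathcal C=[-1,1]^n$ and $L=1$. After one call, we may assume that $f(0)=0$. Let $P(w):=f(\Pi w)+\|w-\Pi w\|_1$ and $\theta(z):=n^{-1/4}d(z)$, and define
$$F(z):=(1+\theta(z))\,P\Big(\frac z{1+\theta(z)}\Big)+3\sqrt n\,\theta(z).$$
Clearly $F=f$ on $\mathcal C$.

Fix $z$, and put $w:=z/(1+\theta(z))$ and $g:=g(\Pi w)$. The set $W:=\{i:|w_i|>1\}=\{i:|z_i|-1>\theta(z)\}$ has at most $\sqrt n$ elements. For all $w'$,
$$P(w')\ge f(\Pi w)+\langle g,\Pi w'-\Pi w\rangle+\|w'-\Pi w'\|_1,$$
with equality at $w$. The right side is separable and convex, with slopes $-1,g_i,1$ in coordinate $i$. Hence $P\ge b+\langle\xi,\cdot\rangle$ with equality at $w$, where $\xi_i=\operatorname{sign}w_i$ for $i\in W$, $\xi_i=g_i$ otherwise, and
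$$b=f(\Pi w)-\sum_{i\notin W}g_iw_i-|W|\ge-3\sqrt n.$$
Therefore $b+\langle\xi,\cdot\rangle+(b+3\sqrt n)\theta$ is a convex minorant of $F$ that touches it at $z$. As $z$ was arbitrary, $F$ is convex.

The Cauchy-Schwarz inequality on $W$ gives $(1+\theta(z))\|w-\Pi w\|_1\le n^{1/4}d(z)$. So $F(z)\le\sqrt n+5n^{1/4}|z|$, which bounds the Lipschitz constant by $5n^{1/4}$. ∎

## 6 Related Work

### 6.1 Convex extensions and their evaluation

Convex extensions with the same Lipschitz constant go back at least to Cobzaş and Mustăţa [2]. Zhao [1] describes the conjugate of the PH envelope and its subgradients on $\mathcal C$, and notes that points outside $\mathcal C$ generally require solving (1.1).

The gauge construction of Mhammedi [3] was adapted to function values by Fokkema et al. [4]. Lattimore [5, Chapter 3] contrasts it with an extension that keeps the Lipschitz constant but cannot be evaluated from the oracle. We know of no earlier scheme that combines distortion $1+\varepsilon$ with polynomially many calls.

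Lemma 4.1 says that $\Pi_\nu$ is a delta-convex mapping with control function $Q_\nu/\nu$, in the sense of Veselý and Zajíček [6]. Its integration by parts is analogous to the passage between the two formulas for the Steiner point used by Sellke [7].

### 6.2 Preserving structure under inexact computation

Input-convex networks [8] are convex because their hidden weights are nonnegative. For ReLU networks, Gagneux et al. [9] study weaker sign conditions on sums of products of weights along paths. The condition $p^\pm_{t,i}\ge0$ is of this second kind. What is new in Section 3 is that a convergent minimization method can be made to satisfy it at polynomial cost.

Kerger et al. [10] make inexact first-order answers consistent with a convex function by using the history of earlier answers. Definition 2.1 excludes such a history, so that $F$ is fixed before any point is queried. Its shared seed follows the model of local reconstruction of Saks and Seshadhri [11]. Randomized smoothing, and the use of maxima of affine functions to hide a descent direction, are classical [12].

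## 7 Concluding Remarks

Up to logarithmic factors, the worst-case number of calls needed for an almost isometric convex extension is $n^{\Theta(1)}$. We have not determined the exponent. The constant $c_0$ in our proof is large, and the scheme is not meant to be practical. For a general set, it also uses the exact integrals in Lemma 4.1. For the Euclidean cube, these can be avoided by taking $H(x)=f(\Pi x)+2\|x-\Pi x\|_1$ in Lemma 4.2.

Randomness enters only through the sampling in Section 3.3. We do not know whether a deterministic scheme can achieve a polynomial bound, or whether the dependence on $\ln(d(z)/\Delta)$ can be removed.

## Appendix A: Proof of Lemma 3.1

Let $|y|\le5+\tau$, and let $g$ be a subgradient of $\phi(z,\cdot)$ at $y$. For any unit vector $w$,
$$\tau^2\langle g,w\rangle\le\phi(z,y+\tau^2w)-\phi(z,y)\le\tau^2\langle\nabla\psi(y),w\rangle+(\beta/2+2)\tau^4.$$
Hence $|g-\nabla\psi(y)|\le\beta\tau^2$. If $|x^t|\le5$, Taylor's theorem now gives
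$$\big|g^\pm_{t,i}-\nabla\psi(x^t)\mp\tau\nabla^2\psi(x^t)e_i\big|\le\beta\tau^2+\beta^2\tau^2/2\le\beta^2\tau^2,\tag{A.1}$$
$$|D^t-\nabla\psi(x^t)|\le\sqrt n\,(\tau^3+\beta^2\tau^2/6)\le\sqrt n\beta^2\tau^2,\tag{A.2}$$
$$|\mu_t-\psi(x^t)|\le\tau^4+\beta\tau^2/2\le\beta\tau^2.\tag{A.3}$$

The map $x\mapsto x-\nabla\psi(x)/\beta$ fixes $\bar x$ and is $(1-1/\beta)$-Lipschitz on $\mathcal B_6$. By (A.2) and induction,
$$|x^t-\bar x|\le2(1-1/\beta)^t+\sqrt n\beta^2\tau^2\le3.\tag{A.4}$$
In particular, $|x^t|\le5$ holds throughout.

By (A.1), $|S_t-\nabla^2\psi(x^t)|\le\sqrt n\beta^2\tau\le1/2$, which gives the first bound in (3.2). Averaging (A.1) gives $|\bar g^t|\le\beta|x^t-\bar x|+\beta^2\tau^2$, and the second bound follows from (A.4). Finally,
$$0\le\psi(x^t)-\psi(\bar x)\le\tfrac\beta2|x^t-\bar x|^2\le4\beta e^{-t/\beta}+n\beta^5\tau^4.$$
Since $n\beta^4\tau^2\le1$, this and (A.3) prove (3.3). ∎

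## Appendix B: Proof of Lemma 5.1

Answer each query by scanning the indices in increasing order of $u_i$, with ties broken by index. Expose whether each scanned index belongs to $J$, and stop at the first member. At most $q$ members of $J$ are exposed in total.

If $N_J(u)<0$, then the scan passes every index with $u_i\le2\bar u$. Since $u\ge0$, there are at least $\lceil k/2\rceil$ of these. So the number $X$ of members among the first $\lceil k/2\rceil$ distinct exposed indices is at most $q\le m/4$. If the algorithm stops earlier, we expose further indices in a fixed order to define $X$.

Given the exposures so far, the remaining members of $J$ form a uniform subset of the unexposed indices. Thus $X$ is hypergeometric. It has the law of the number of marked items in $m$ draws without replacement from $k$ items, of which $\lceil k/2\rceil$ are marked. Hoeffding's inequality for sampling without replacement [13] states that $\mathbb P(X\le\mathbb EX-sm)\le e^{-2ms^2}$. Since $\mathbb EX\ge m/2$, we obtain $\mathbb P(X\le m/4)\le e^{-m/8}$. ∎
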